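# The Limits of Document Weighting in Local Likelihood Modeling of Concept Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Local likelihood tracks a drifting word distribution by giving each document a non-negative weight that depends on its time stamp. We determine how much is gained when the weights may depend on anything, including the text and the true distribution. Our setting is a unigram model with Poisson document lengths, chi-square error, and a smooth non-degenerate drift sampled regularly on a short fixed interval. The number of documents $n$, the vocabulary size $V$ and the mean length $\lambda=o(V^2)$ all grow, under a condition on the rarest word that admits Zipf's law. The smallest attainable error solves a scalar equation, which has a sharp threshold $n_c$ of order $V\lambda^{1/2}$ online and $V\lambda^{1/4}$ offline. If $n/n_c\to0$, no weighting improves on the triangular kernel (online) or a slightly tilted Epanechnikov kernel (offline), even in the leading constant. If $n\ge(1+\epsilon)n_c$, some weighting reproduces the true distribution exactly with high probability. A data-driven quadratic program attains the optimum up to a vanishing fraction of the kernel error.

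## 1 Introduction

When the distribution of a text stream changes with time, some documents say more about the present than others. Zhao, Lebanon and Zhao (2009) express this by maximizing a loglikelihood in which documents are weighted by a non-negative kernel. For the unigram model they show that the bias is quadratic in the bandwidth offline and linear online. The resulting mean squared errors have order $n^{-4/5}$ and $n^{-2/3}$.

Their analysis leaves open whether these errors are due to the kernel or to weighting itself. One could change the kernel, cross-validate a time-varying bandwidth, interpolate with the pooled model, or read the documents and select those that look current. A bias-variance calculation cannot rule out the last possibility, since weights that depend on the text can use the sampling noise to cancel the bias.

We treat all of these methods at once by letting an oracle choose the weights after seeing both the data and the truth. Let $r^*$ be the oracle's root chi-square error and $r$ the corresponding error of the optimal kernel. Under assumptions (A1)–(A3) below, which formalize the setting in the abstract, we show that if $\sqrt\lambda\, r\to D\in(0,\infty)$ then $\sqrt\lambda\,r^*\to\max(\delta,0)$ in probability, where $\delta$ solves

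$$\mathbb E(\delta+G)_+^q=D^q,\qquad G\sim N(0,1). \tag{1}$$

Here $q=3$ online and $q=5/2$ offline. The deciding quantity is thus $\lambda r^2$, the kernel's chi-square error per document. When it tends to infinity the kernel cannot be improved. When it stays below a critical value, about $0.860$ online and $0.679$ offline, the oracle makes no error at all. The kernel's error depends on $n$ and $\lambda$ only through the word count $n\lambda$, but the room for improvement depends on how those words are divided into documents.

Section 2 defines the problem and Section 3 computes the kernel benchmark. Section 4 develops three lemmas on non-negative combinations of sparse count vectors. In Section 5 we use them to prove (1), locate the threshold, and choose the weights from data. Sections 6 and 7 discuss related work and the scope of the results.

## 2 Weighted Likelihood and its Geometry

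The drift is a curve $t\mapsto\theta_t$ in the simplex of distributions over $V$ words, and the target is $\theta=\theta_0$. Document $i$ has a deterministic time stamp $t_i$ and a Poisson length with mean $\lambda$. Its words are drawn independently from $\theta_{t_i}$. The counts $c_{iw}$ are therefore independent Poisson variables with means $\mu_{iw}=\lambda[\theta_{t_i}]_w$. We write $|c_i|$ for the length.

For weights $a\ge0$, the maximizer of $\sum_i a_i\sum_w c_{iw}\log\vartheta_w$ over distributions $\vartheta$ is

$$\hat\theta(a)=\frac{\sum_i a_ic_i}{\sum_i a_i|c_i|}. \tag{2}$$

We measure error in the norm $\|v\|_\theta^2=\sum_w v_w^2/\theta_w$, which puts the component-wise squared errors of frequent and rare words on a common scale.

**Definition 1.** *The oracle error is $r^*=\min_a\|\hat\theta(a)-\theta\|_\theta$, where the minimum is over all $a\ge0$ for which (2) is defined.*

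Geometrically, $r^*$ is the distance from $\theta$ to the convex hull $\mathcal H$ of the frequency vectors $c_i/|c_i|$ of the non-empty documents. It bounds from below the error of every rule for choosing weights. We consider the two scenarios of Zhao et al. (2009).

**Online scenario:** The stamps lie in $I=[-T,0]$. We set $p=1$ and let $\gamma=\|\dot\theta_0\|_\theta$ be the speed of the curve.

**Offline scenario:** The stamps lie in $I=[-T,T]$. We set $p=2$ and let $\gamma=\frac12\min_x\|\ddot\theta_0-x\dot\theta_0\|_\theta$ be half the normal acceleration of the curve.

Let $g>0$ be the density of stamps at $0$. Put $q=2+1/p$, $s=(2p+1)^{-1/2}$, $\bar s=\sqrt{1-s^2}$, $A_1=6$ and $A_2=15/4$, and define

$$h=\Big(\frac{A_pV}{\gamma^2gn\lambda}\Big)^{1/(2p+1)},\qquad r=s\gamma h^p. \tag{3}$$

Limits are taken as $n\to\infty$. Everything may vary with $n$ except $g$, $T$, a constant $L\ge1$ and an integer $k\ge3$. We assume the following throughout.

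**(A1)** The drift is $k$ times continuously differentiable, with $|\frac{d^j}{dt^j}[\theta_t]_w|\le L\theta_w$ for $1\le j\le k$, $t\in I$ and all $w$. Moreover $\|\dot\theta_0\|_\theta\ge1/L$, $\gamma\ge1/L$ and $0<T\le1/(2L^2)$.

**(A2)** For every sequence $x\to0$ with $\liminf x/h>0$, the interval $[-x,0]$ contains $(1+o(1))gnx$ stamps, and offline so does $[0,x]$. The interval $[-x,x]$ contains $O(nx)$ stamps, uniformly in $x\ge h$.

**(A3)** We have $\lambda=o(V^2)$, and $d=V(\min_w\theta_w)\min(\lambda,r^{-2})$ grows faster than every power of $\Lambda=\log(nV\lambda)$.

The bound on $T$ keeps the curve from turning back toward $\theta$. Assumption (A2) holds for equally spaced stamps once $nh\to\infty$. Assumption (A3) allows each document to contain a vanishing fraction of the vocabulary. For example, (A2) and (A3) hold for equally spaced stamps, $\theta_w\propto1/w$, $\lambda=V^\alpha$ with $0<\alpha<2$, and $n=V^{\alpha'}$ with $\alpha'\ge1$.

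Below, "w.h.p." means with probability tending to one, $\|\cdot\|$ is the Euclidean norm, $\Delta$ is the set of non-negative weights summing to one, and $C$ denotes constants independent of $n$. For large $n$ the assumptions give

$$\tfrac12\le\frac{\mu_{iw}}{\lambda\theta_w}\le\tfrac32,\qquad \lambda\theta_w\ge \frac dV,\qquad\lambda\ge d,\qquad V\ge\sqrt d,\qquad h\le Cd^{-1/4}. \tag{4}$$

## 3 Kernel Weights

### 3.1 Standardized Counts

We often use Bernstein's inequality. If $X$ is a linear combination of independent centered Poisson variables, with variance at most $\sigma^2$ and coefficients at most $B$ in absolute value, then

$$\mathbb P\big(|X|>\sigma\sqrt{2x}+Bx\big)\le2e^{-x}. \tag{5}$$

Let $z_i=(c_i-\lambda\theta)/\sqrt{\lambda\theta}$, with operations taken coordinatewise, and let $\xi_i=z_i-\mathbb Ez_i$. The matrices with these columns are $Z$ and $\Xi$. Put $x_i=t_i/h$ and $b_i=\sqrt\lambda\,\gamma|t_i|^p$, so that $sb_i=\sqrt\lambda\,r|x_i|^p$.

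Online, let $e_1$ be the unit vector along $-\dot\theta_0/\sqrt\theta$. Offline, let $e_3$ be the unit vector along $\dot\theta_0/\sqrt\theta$, and let $e_1$ be the unit vector along the part of $\ddot\theta_0/\sqrt\theta$ orthogonal to $e_3$. In both cases let $e_2=\sqrt\theta$. These $p+1$ vectors are orthonormal and satisfy $|e_{jw}|\le C\sqrt{\theta_w}$. We collect them in a matrix $E$ and write $\iota=(1,0,\dots)^\top\in\mathbb R^{p+1}$.

Taylor's theorem and (A1) give

$$\mathbb Ez_i=b_ie_1+\sqrt\lambda\,h\|\dot\theta_0\|_\theta\,y_ie_3+\rho_i,\qquad\|\rho_i\|\le b_i/4,\qquad|\rho_{iw}|\le C|t_i|b_i\sqrt{\theta_w}. \tag{6}$$

Offline, $y_i=x_i+O(hx_i^2)$. Online, the middle term is absent and we set $y_i=0$.

Let $\Pi$ be the projection orthogonal to $e_2$. By (4) and (5), $|c_i|/\lambda\to1$ in probability, uniformly in $i$. Substituting in (2) gives, uniformly in $a\in\Delta$,

$$\sqrt\lambda\,\|\hat\theta(a)-\theta\|_\theta=\frac{\lambda\|\Pi Za\|}{\sum_ia_i|c_i|}=(1+o_P(1))\|\Pi Za\|. \tag{7}$$

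### 3.2 The Bias-Variance Benchmark

The classical optimal non-negative kernel for a bias of order $p$ is $K(x)\propto(1-|x|^p)_+$, which is triangular online and Epanechnikov offline. Offline we tilt it slightly to remove the part of the bias that is tangent to the curve. This part includes the $g'/g$ term of Zhao et al. (2009).

**Proposition 1.** *Let $a\in\Delta$ have $a_i\propto K(x_i)(1-\tau y_i)$, where $\tau=0$ online and $\tau=\sum_iK(x_i)y_i/\sum_iK(x_i)y_i^2$ offline. Under (A1)–(A3), $\tau\to0$ and $\|\hat\theta(a)-\theta\|_\theta=(1+o_P(1))r$.*

*Proof.* By (A2), sums over the $x_i$ behave as Riemann sums with density $gnh$. Hence $\tau\to0$, and (3) gives

$$y^\top a=0,\qquad b^\top a\sim s\sqrt\lambda\,r,\qquad V\|a\|^2\sim\bar s^2\lambda r^2.$$

By (6), $\mathbb EZa=(b^\top a)e_1+o(\sqrt\lambda\,r)$. The coordinates of $E^\top\Xi a$ have variance $O(\|a\|^2)=o(\lambda r^2)$. The variable $\|\Xi a\|^2$ has mean $(1+o(1))V\|a\|^2$, and its variance is at most

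$$C\|a\|^4\sum_w\big(1+(\lambda\theta_w)^{-1}\big)=o(V^2\|a\|^4).$$

Thus $\|\Pi Za\|^2=(s^2+\bar s^2+o_P(1))\lambda r^2$, and (7) applies. $\square$

## 4 Non-negative Combinations of Sparse Documents

Throughout this section we assume that $\sqrt\lambda\,r\to D\in(0,\infty)$. Then $gnh\sim A_ps^2V/D^2$. For fixed $M\ge1$, the window $J_M=\{i:|x_i|\le M\}$ contains $m\asymp MV$ documents. The second part of (A2) gives, for every $\kappa>0$,

$$\sum_{i}e^{-\kappa b_i}=O(V),\qquad\lim_{M\to\infty}\limsup_{n}\frac1V\sum_{i\notin J_M}e^{-\kappa b_i}=0. \tag{8}$$

### 4.1 Accurate Weights are Spread Out

We first show that the oracle cannot succeed by concentrating on a few lucky documents. The proof relies on the non-negativity of both the counts and the weights.

**Lemma 1.** *For every $B$ there is $C_B$ such that w.h.p. every $a\in\Delta$ with $\|\Pi Za\|\le B$ satisfies $\|a\|\le C_B/\sqrt V$.*

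*Proof.* Let $\mathcal E$ be the event that $V/3\le\|\xi_i\|^2\le2V$ for all $i$. By (5), each $\xi_{iw}^2$ is at most $B_0=C(\Lambda+\Lambda^2V/d)$ except with probability $2e^{-10\Lambda}$. Since $\mathbb E\xi_{iw}^4\le CV$, truncation at $B_0$ changes its mean, which lies in $[1/2,3/2]$, by $o(1)$. As $V/B_0\gg\Lambda$, Chernoff's bound for the truncated sums shows that $\mathcal E$ holds w.h.p.

*A fixed vector.* Fix $a\ge0$ with $\|a\|=1$, and order the documents so that $a_1\ge a_2\ge\cdots$. Put

$$Y_j=\sum_{i\le j}a_i\xi_i,\qquad\sigma_j=\frac1{24}\Big(1+\sum_{i\le j}a_i^2\Big)\in\Big[\frac1{24},\frac1{12}\Big].$$

Counts are non-negative, so $\xi_{iw}\ge-\frac32\sqrt{\lambda\theta_w}$. Consequently

$$v_w:=-\frac{2\sigma_ja_jY_{j-1,w}}{\sqrt{\lambda\theta_w}}\le3\sigma_ja_j\sum_{i<j}a_i\le3\sigma_j\sum_{i<j}a_i^2\le1.$$

Since $e^v-1-v\le v^2$ for $v\le1$, the Poisson moment generating function gives

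$$\mathbb E\big[e^{-2\sigma_ja_j\langle\xi_j,Y_{j-1}\rangle}\mid\xi_1,\dots,\xi_{j-1}\big]\le e^{\sum_w\mu_{jw}v_w^2}\le e^{6\sigma_j^2a_j^2\|Y_{j-1}\|^2}\le e^{(\sigma_j-\sigma_{j-1})\|Y_{j-1}\|^2}.$$

Hence $\exp(-\sigma_j\|Y_j\|^2+\sum_{i\le j}\sigma_ia_i^2\|\xi_i\|^2)$ is a supermartingale starting at $1$. If $\mathcal E$ holds and $\|Y_n\|^2<V/12$, its last value is at least $e^{V/144}$. By Markov's inequality and homogeneity, every fixed $a\ge0$ satisfies

$$\mathbb P\big(\mathcal E,\ \|\Xi a\|^2<V\|a\|^2/12\big)\le e^{-V/144}. \tag{9}$$

*All vectors.* Let $\kappa=1/1000$ and $\omega_i=\omega_0+b_i$. By (8) we can choose the constant $\omega_0\ge1$ so that $2\sum_ie^{-\omega_i}\le\kappa V$. The number of non-negative integer vectors $\nu$ with $\omega^\top\nu\le4\kappa V$ is then at most

$$e^{4\kappa V}\prod_i(1-e^{-\omega_i})^{-1}\le e^{V/200}.$$

By (9), w.h.p. $\mathcal E$ holds and all these vectors satisfy $\|\Xi\nu\|^2\ge V\|\nu\|^2/12$.

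On this event, scale any nonzero $a\ge0$ so that $\omega^\top a=\kappa V$. Round its coordinates independently to adjacent integers $\nu_i$ with mean $a_i$, so that $\operatorname{Var}\nu_i\le a_i$. The quantities $\omega^\top\nu$, $\|\nu-a\|^2$ and $\|\Xi(\nu-a)\|^2$ have expectations at most $\kappa V$, $\kappa V$ and $2\kappa V^2$. Some rounding keeps all three within four times these bounds. The triangle inequality then gives $\sqrt V\|a\|\le C(\|\Xi a\|+V)$. Undoing the scaling, we obtain

$$\sqrt V\|a\|\le C\Big(\|\Xi a\|+\sum_ia_i(1+b_i)\Big)\quad\text{for all }a\ge0. \tag{10}$$

*Accurate vectors.* By (5), $\mathbb P(\|E^\top\xi_i\|>x)\le Ce^{-x}$. Given $\eta>0$, (8) and Chebyshev's inequality provide a constant $C_\eta$ such that w.h.p.

$$\sum_i(\|E^\top\xi_i\|-C_\eta-\eta b_i)_+^2\le\eta^2V.$$

For $a\in\Delta$ write $Q=b^\top a$, $W=\sqrt V\|a\|$ and $N=\|E^\top\Xi a\|$. The Cauchy–Schwarz inequality gives $N\le C_\eta+\eta(Q+W)$.

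Now suppose that $\|\Pi Za\|\le B$. Projecting $Za$ on $e_1$ and on the orthogonal complement of the columns of $E$, and using (6), we get

$$\tfrac34Q\le B+N,\qquad\|\Xi a\|\le B+\tfrac14Q+N.$$

With (10) this yields $Q+W\le C'(1+B+N)$, where $C'$ does not depend on $\eta$. Taking $\eta=1/(2C')$ bounds $W$. $\square$

### 4.2 Comparison with Gaussian Noise

Fix $M$, $R$ and $\epsilon>0$, and keep only the columns in $J_M$. Let $F:\mathbb R^m\times\mathbb R^{p+1}\to\mathbb R$ be a deterministic convex function whose Lipschitz constant for the $\ell_1$ norm is $O(1)$. Define

$$\Phi=\min_{a\ge0,\ \|\alpha\|_\infty\le R}\ \tfrac12\|\Xi a+E\alpha\|^2+\tfrac{\epsilon V}2\|a\|^2+F(a,\alpha), \tag{11}$$

$$\phi=\min_{a\ge0,\ \|\alpha\|_\infty\le R}\ \tfrac12\|\zeta^\top a+\alpha\|^2+\tfrac12\big(\sqrt V\|a\|+\chi^\top a\big)_+^2+\tfrac{\epsilon V}2\|a\|^2+F(a,\alpha), \tag{12}$$

where $\zeta\in\mathbb R^{m\times(p+1)}$ and $\chi\in\mathbb R^m$ have independent standard normal entries. We call $u=\Xi a+E\alpha$ the residual. By first-order optimality, the minimizer of (11) and its residual form a saddle point of

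$$\mathcal L(a,\alpha;u)=u^\top(\Xi a+E\alpha)-\tfrac12\|u\|^2+\tfrac{\epsilon V}2\|a\|^2+F(a,\alpha).$$

Put $\pi_w=V^{-1/2}+\sqrt{\theta_w}$. By (4),

$$\sum_w\pi_w^2\le4,\qquad\pi_w/\sqrt{\lambda\theta_w}\le2/\sqrt d. \tag{13}$$

We use the convex Gaussian min-max theorem (Gordon, 1988; Thrampoulidis et al., 2014, inequalities (16) and (21)). Let $\psi(v,u)$ be continuous and convex-concave on a product of compact convex sets, and let $\Gamma,\chi,\chi'$ have independent standard normal entries. Set

$$X=\min_v\max_u\{u^\top\Gamma v+\psi\},\qquad X'=\min_v\max_u\{\|v\|\chi'^\top u+\|u\|\chi^\top v+\psi\}.$$

The theorem states that $\mathbb P(X<x)\le2\mathbb P(X'\le x)$ and $\mathbb P(X>x)\le2\mathbb P(X'\ge x)$ for every $x$.

**Lemma 2.** *(i) W.h.p. the optimal residual in (11) satisfies $|u_w|\le\Lambda\pi_w$ for all $w$.*

*(ii) Fix $x\in\mathbb R$ and $\eta>0$. If $\phi\ge x$ w.h.p., then $\Phi\ge x-\eta$ w.h.p. If $\phi\le x$ w.h.p., then $\Phi\le x+\eta$ w.h.p.*

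*Proof.* Let $f$ be the objective in (11). At any feasible point with $f\le f(0,0)$ we have $\|u\|^2+\epsilon V\|a\|^2\le C(\sqrt m\|a\|+1)$, and so

$$\|a\|\le C/\sqrt V,\qquad\|u\|\le C. \tag{14}$$

The same bound on $a$ holds for (12), and for (11) with a row deleted.

*Bounding the coordinates.* Temporarily add the constraints $a_i\le\Lambda/V$. Let $v^{(0)}=(a^{(0)},\alpha^{(0)})$ be the minimizer, and for $i\in J_M$ let $v^{(i)}$ be the minimizer under the further constraint $a_i=0$. Denote their residuals by $u^{(i)}$.

In any of these problems, drop the term $\frac12u_w^2$ and let $(a',\alpha')$ be a minimizer, chosen independently of row $w$. Comparing the two minimizers shows that $|u^{(i)}_w|\le|(\Xi a'+E\alpha')_w|$. Given $a'$, the variable $(\Xi a')_w$ has variance at most $C/V$ and Poisson coefficients at most $\Lambda/\sqrt{Vd}$. By (5) with $x=3\Lambda$, w.h.p.

$$|u_w^{(i)}|\le C\sqrt{\Lambda/V}+C\sqrt{\theta_w}\le\Lambda\pi_w\quad\text{for all }i\in J_M\cup\{0\}\text{ and all }w.$$

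For $i\in J_M$, the residual $u^{(i)}$ is independent of $\xi_i$. Thus (5), (13) and (14) give $|\langle\xi_i,u^{(i)}\rangle|\le C\sqrt\Lambda$ for all such $i$, w.h.p.

By optimality, $f$ has a subgradient at $v^{(i)}$ whose inner product with $v-v^{(i)}$ is non-negative for every feasible $v$ with $a_i=0$. Its $i$th coordinate is $\langle\xi_i,u^{(i)}\rangle+O(1)$. Take for $v$ the point $v^{(0)}$ with its $i$th coordinate set to zero. Strong convexity in $a$ gives

$$0\ge f(v^{(0)})-f(v^{(i)})\ge-C\sqrt\Lambda\,a_i^{(0)}+\tfrac{\epsilon V}2\big(a_i^{(0)}\big)^2.$$

Hence $a_i^{(0)}\le C\sqrt\Lambda/V<\Lambda/V$. The added constraints are inactive, so $v^{(0)}$ minimizes (11). This proves (i). The same argument applies when $\Xi$ is replaced by a standard Gaussian matrix $\Gamma$.

*Replacing the entries.* For either matrix, w.h.p. the saddle point lies in the boxes $0\le a_i\le\Lambda/V$, $\|\alpha\|_\infty\le R$, $|u_w|\le\Lambda\pi_w$. Then $\Phi$ is the min-max of $\mathcal L$ over these boxes. The absolute entries of the matrix sum to at most $V^3$ w.h.p., so replacing the boxes by grids of mesh $V^{-5}$ changes the value by $o(1)$. The grids have $e^{O(V\Lambda)}$ points. With $\beta=V\Lambda^2$, the smooth function

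$$\Psi=-\frac1\beta\log\sum_{(a,\alpha)}\Big(\sum_ue^{\beta\mathcal L(a,\alpha;u)}\Big)^{-1}$$

is therefore within $O(1/\Lambda)$ of the min-max over the grids.

The function $\mathcal L$ is affine in the entry $\xi_{iw}$, with slope at most $B_w=\Lambda^2\pi_w/V$ in absolute value. Let $\psi:\mathbb R\to[0,1]$ have three bounded derivatives. Differentiating the two logarithmic sums shows that the $j$th derivative of $\psi(\Psi)$ in this entry is at most $C\beta^{j-1}B_w^j$ in absolute value, for $j\le3$.

If $N$ is Poisson with mean $\mu$ and $\varphi$ has a bounded third derivative, then

$$|\mathbb E\varphi(N-\mu)-\mathbb E\varphi(\sqrt\mu\,G)|\le\mu\|\varphi'''\|_\infty/6.$$

To see this, split both variables into $l$ independent identically distributed summands, exchange the summands one at a time using Taylor's theorem, and let $l\to\infty$.

Replacing $\xi_{iw}$ by a Gaussian of equal variance thus changes $\mathbb E\psi(\Psi)$ by at most $C\beta^2B_w^3/\sqrt{\lambda\theta_w}$. Changing that variance from $1+O(h)$ to $1$ costs at most $Ch\beta B_w^2$. By (4) and (13), the total over all entries is

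$$O\big(\Lambda^{10}d^{-1/2}+\Lambda^6d^{-1/4}\big)=o(1).$$

It therefore suffices to prove (ii) for $\Gamma$.

*The Gaussian problem.* Write $\|\Gamma a+E\alpha\|^2=\|\zeta^\top a+\alpha\|^2+\|\Gamma'a\|^2$, where $\zeta=\Gamma^\top E$ and $\Gamma'$ is an independent standard Gaussian matrix with $V-p-1$ rows. Restrict $a$ to the ball in (14). Since $\|\Gamma'\|\le C\sqrt V$ w.h.p., we may write $\frac12\|\Gamma'a\|^2$ as the maximum of $u^\top\Gamma'a-\frac12\|u\|^2$ over a ball of large constant radius.

Condition on $\zeta$, minimize out $\alpha$, which preserves convexity in $a$, and apply the min-max theorem. In the resulting problem, the maximum over $u$ equals $\frac12(\|\chi'\|\|a\|+\chi^\top a)_+^2$ w.h.p. Since $\|\chi'\|/\sqrt V\to1$ in probability, the value of that problem is $\phi+o_P(1)$. $\square$

### 4.3 Exact Cancellation

The next lemma turns a small error into no error. Define

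$$\|v\|_*=\max\Big(\|v\|,\ \max_w\frac{|v_w|}{\sqrt{\lambda\theta_w}}\Big),$$

and let $\|\cdot\|_\circ$ be the dual norm. If a deterministic vector $a$ has $O(V)$ nonzero entries, each $O(1/V)$, then

$$\mathbb E\|\Xi a\|_*\le2\sqrt V\|a\|+o(1). \tag{15}$$

Indeed, $\mathbb E\|\Xi a\|^2\le\frac32V\|a\|^2$. Each $(\Xi a)_w/\sqrt{\lambda\theta_w}$ has variance and coefficients $O(1/d)$, so (5) controls their maximum.

**Lemma 3.** *For every $\eta>0$ there is a bounded deterministic sequence $\bar b>0$ with the following property. For large $n$, with probability at least $1-\eta$, the cone $\{Za:a\ge0\}$ contains $\bar be_1+v$ for every $v$ with $\|v\|_*\le0.04$.*

*Proof.* Fix a document $i$ and a vector $v$ with $\|v\|_*\le1$. By (4) we can choose $\varphi_w\in[-\pi/2,\pi/2]$ with $\sin\varphi_w=v_w\sqrt{\lambda\theta_w}/(2\mu_{iw})$. Then

$$\sum_w\mu_{iw}(1-\cos\varphi_w)\le\sum_w\mu_{iw}\sin^2\varphi_w\le\tfrac12.$$

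A Poisson variable satisfies $\mathbb E(N-\mu)e^{\mathrm i\varphi N}=\mu(e^{\mathrm i\varphi}-1)\mathbb Ee^{\mathrm i\varphi N}$ and $|\mathbb Ee^{\mathrm i\varphi N}|=e^{-\mu(1-\cos\varphi)}$. Hence, for every $u$,

$$\mathbb E|\langle u,\xi_i\rangle|\ge\big|\mathbb E\langle u,\xi_i\rangle e^{\mathrm i\langle\varphi,c_i\rangle}\big|\ge e^{-1/2}\Big|\sum_w\frac{u_w\mu_{iw}\sin\varphi_w}{\sqrt{\lambda\theta_w}}\Big|\ge0.3\,|\langle u,v\rangle|.$$

Adding a constant to a centered variable reduces its mean absolute value by at most half. Maximizing over $v$ gives $\mathbb E|\langle u,z_i\rangle|\ge0.15\|u\|_\circ$.

Let $\varepsilon_i$ be independent random signs. The symmetrization and contraction inequalities (Ledoux and Talagrand, 1991) give

$$\mathbb E\sup_{\|u\|_\circ\le1}\Big|\frac1m\sum_{i\in J_M}\big(|\langle u,z_i\rangle|-\mathbb E|\langle u,z_i\rangle|\big)\Big|\le4\,\mathbb E\Big\|\frac1m\sum_{i\in J_M}\varepsilon_iz_i\Big\|_*\le8\sqrt{V/m}+o(1).$$

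In the last step we used (15) for the centered parts. The means satisfy $|\mathbb Ez_{iw}|\le LMh\sqrt{\lambda\theta_w}$, so they contribute $O(h+h\sqrt{\lambda/V})$. This is $o(1)$ because $h=O(\lambda^{-1/4})$ and $\lambda=o(V^2)$.

Tilt the uniform weights on $J_M$ as in Proposition 1 to obtain $\bar a\in\Delta$ with $y^\top\bar a=0$ and $m\bar a_i\to1$ uniformly on $J_M$. Let $\bar b=b^\top\bar a$. By (6) and (15), $\mathbb E\|Z\bar a-\bar be_1\|_*\le2\sqrt{V/m}+o(1)$.

For $M$ large, Markov's inequality shows that with probability at least $1-\eta$,

$$\|Z\bar a-\bar be_1\|_*\le0.01,\qquad\frac1m\sum_{i\in J_M}|\langle u,z_i\rangle|\ge0.1\|u\|_\circ\quad\text{for all }u.$$

By comparing support functions, the set $\{\sum_{i\in J_M}a_i'z_i:|a'_i|\le1/(2m)\}$ contains the $\|\cdot\|_*$ ball of radius $0.05$. All the weights $\bar a+a'$ are non-negative, and the claim follows. $\square$

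## 5 Optimal Weights

### 5.1 The Error of the Oracle

The left side of (1) increases continuously from $0$ to $\infty$, so (1) has a unique root $\delta(D)$. The root is negative exactly when $D<D_c=(\mathbb EG_+^q)^{1/q}$.

**Proposition 2.** *Under (A1)–(A3), the following hold in both scenarios.*

*(a) If $\sqrt\lambda\,r\to D\in(0,\infty)$, then $\sqrt\lambda\,r^*\to\delta(D)_+$ in probability.*

*(b) If $\limsup\sqrt\lambda\,r<D_c$, then $r^*=0$ w.h.p.*

*(c) If $\sqrt\lambda\,r\to\infty$, then $r^*/r\to1$ in probability.*

*Proof.* Suppose first that $\sqrt\lambda\,r\to D\in(0,\infty)$. For $\delta\in\mathbb R$ and $j=0,1,2$, define

$$S_j=\lim_n\frac1V\sum_i\mathbb E(\delta-sb_i-G)_+^j=\frac{pA_ps^2}{D^2}\int_0^\infty\mathbb E(\delta-Dx^p-G)_+^j\,dx,$$

where $x_+^0=1_{\{x>0\}}$. The limit follows from (A2) and (8). Integrating in $x$ gives

$$S_2=\bar s^2\,\frac{\mathbb E(\delta+G)_+^q}{D^q},\qquad\lim_n\frac1V\sum_isb_i\,\mathbb E(\delta-sb_i-G)_+=\frac{S_2}{2p}. \tag{16}$$

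Using $X_+^2=XX_+$ and $\mathbb EG(x-G)_+=-\mathbb P(G<x)$, we get $S_2=\delta S_1-S_2/(2p)+S_0$. Equivalently,

$$\delta=(S_2/\bar s^2-S_0)/S_1. \tag{17}$$

In (12), put $G_i=s\zeta_{i1}+\bar s\chi_i$. These are independent standard normal variables.

*Lower bound in (a).* We may assume that $\delta(D)>0$. Fix $0<\delta<\delta(D)$, so that $S_2<\bar s^2$. Fix $M$ and $0<\eta\le0.1$, and take

$$\epsilon=\eta^2,\qquad R=1/\eta,\qquad F(a,\alpha)=\sum_ia_i(sb_i-\delta)-s\alpha_1.$$

Since $x^2/2\ge sx-s^2/2$ and $x_+^2/2\ge\bar sx-\bar s^2/2$, the objective in (12) is at least

$$-\tfrac12+\bar s\sqrt V\|a\|-\sum_{i\in J_M}a_i(\delta-sb_i-G_i).$$

By the law of large numbers, w.h.p. $\sum_{i\in J_M}(\delta-sb_i-G_i)_+^2<\bar s^2V$. The Cauchy–Schwarz inequality then gives $\phi\ge-\frac12$. Lemma 2 yields $\Phi\ge-\frac12-\eta$ w.h.p.

Minimizing $\mathcal L$ over $(a,\alpha)$ at the optimal residual $u$ gives

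$$-\Phi=\tfrac12\|u\|^2+\frac1{2\eta^2V}\sum_{i\in J_M}(\delta-sb_i-\langle u,\xi_i\rangle)_+^2+\frac1\eta\|E^\top u-s\iota\|_1.$$

Each of the three terms is therefore at most $\frac12+\eta$. Set $u'=u-E(E^\top u-s\iota)$. Then $\|u'\|\le1+2\eta$ and $E^\top u'=s\iota$. In particular $\Pi u'=u'$, and by (6),

$$\langle u',z_i\rangle=sb_i+\langle u',\rho_i\rangle+\langle u',\xi_i\rangle.$$

For $i\in J_M$ we have $\|\rho_i\|=o(1)$ and $|\langle u'-u,\xi_i\rangle|\le\eta\|E^\top\xi_i\|$. By Chebyshev's inequality, $\sum_{i\in J_M}\|E^\top\xi_i\|^2\le5m$ w.h.p. Hence w.h.p.

$$\sum_{i\in J_M}(\delta-\langle u',z_i\rangle)_+^2\le CM\eta^2V,$$

with $C$ independent of $M$ and $\eta$.

For $i\notin J_M$ we have $sb_i+\langle u',\rho_i\rangle\ge(s-0.3)b_i\ge b_i/10$. These documents are independent of $u'$. By Lemma 2(i), (13) and (5), conditionally on $u'$ the tails of $\langle u',\xi_i\rangle$ are bounded by $Ce^{-x}$ with an absolute constant. By (8) and Chebyshev's inequality, w.h.p.

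$$\sum_{i\notin J_M}(\delta-\langle u',z_i\rangle)_+^2\le\kappa_MV,$$

where $\kappa_M$ does not depend on $\eta$ and tends to $0$ as $M\to\infty$.

Now let $a\in\Delta$ satisfy $\|\Pi Za\|\le\delta$. By the Cauchy–Schwarz inequality and Lemma 1,

$$(1+2\eta)\|\Pi Za\|\ge\langle u',Za\rangle\ge\delta-C_\delta\sqrt{CM\eta^2+\kappa_M}.$$

Take $M$ large and then $\eta$ small. Since $\delta<\delta(D)$ was arbitrary, (7) gives the lower bound.

*Upper bound in (a).* Fix $\delta>\delta(D)$, so that $S_2>\bar s^2$, and let $\delta_-=\min(\delta,0)$. We claim that for every $\eta\in(0,1)$ and large $n$, with probability at least $1-\eta$ some $a\ge0$ satisfies

$$\Big|\sum_ia_i-1\Big|\le\eta,\qquad\|Za-s\delta_-e_1\|_*\le\delta_++\eta. \tag{18}$$

This time take

$$F(a,\alpha)=R\Big(\Big|\sum_ia_i-1\Big|+|y^\top a|+\big\|\alpha-(b^\top a-s\delta_-)\iota\big\|_1\Big).$$

In (12), use the trial weights $a_i\propto(\delta-sb_i-G_i)_+$ on $J_M$, normalized to sum to one, and put $\alpha=(b^\top a-s\delta_-)\iota$. This point is feasible w.h.p. when $R$ is large. We have $y^\top a\to0$ in probability, trivially online and by symmetry of the window offline. Hence $F\to0$ in probability.

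Note that $\mathbb E[\zeta_{i1}\mid G_i]=sG_i$ and $\mathbb E[\chi_i\mid G_i]=\bar sG_i$. Letting $n\to\infty$ and then $M\to\infty$, the law of large numbers and (16) give

$$\zeta^\top a\to-\frac{sS_0}{S_1}\iota,\qquad\chi^\top a\to-\frac{\bar sS_0}{S_1},\qquad\sqrt V\|a\|\to\frac{\sqrt{S_2}}{S_1},\qquad b^\top a\to\frac{sS_2}{\bar s^2S_1}.$$

By (17), $\zeta^\top a+\alpha\to s\delta_+\iota$. Since $\sqrt{S_2}<S_2/\bar s$, the limit of $\sqrt V\|a\|+\chi^\top a$ is at most $\bar s\delta$. The first two terms of (12) thus have a limiting sum of at most $\delta_+^2/2$.

Choose $M$ large and then $\epsilon$ small. For every large fixed $R$, Lemma 2 gives $\Phi\le\frac12(\delta_++\eta/2)^2$ w.h.p. All terms in (11) are now non-negative. Its minimizer therefore has $\|u\|\le\delta_++\eta/2$, and each of the three discrepancies in $F$ is $O(1/R)$. By Lemma 2(i) and (13), $\|u\|_*\le\|u\|+o(1)$.

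Offline, we make $y^\top a$ exactly zero by adding an $O(1/R)$ non-negative multiple of the uniform weights on $\{i:\frac12\le x_i\le1\}$ or on $\{i:-1\le x_i\le-\frac12\}$. By (6) and (15), the resulting weights satisfy

$$\|Za-s\delta_-e_1-u\|_*\le O_P(1)/R+o(1),$$

where the $O_P(1)$ bound does not depend on $R$. The same bound holds online without the correction. Taking $R$ large proves (18).

For $\delta>\delta(D)_+$, normalizing the weights in (18) gives $\|\Pi Za\|\le(\delta+\eta)/(1-\eta)$. Together with (7), this completes the proof of (a).

*Part (b).* By passing to subsequences we may assume that $\sqrt\lambda\,r\to D\in[0,D_c)$. If $D>0$, fix $\delta(D)<\delta<0$. Apply Lemma 3 with any desired failure probability, and then (18) with $\eta$ so small that $\eta\bar b/(s|\delta|)\le0.04$. After rescaling we have a nonzero $a\ge0$ with $Za=-\bar be_1+v$ and $\|v\|_*\le0.04$. Lemma 3 supplies $a'\ge0$ with $Za'=\bar be_1-v$. Then $Z(a+a')=0$, which means that $\hat\theta(a+a')=\theta$.

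If $D=0$, keep only every $j$th document in time order, choosing $j\to\infty$ so that the new value of $\sqrt\lambda\,r$ tends to $D_c/2$. The new bandwidth is larger, tends to zero, and covers order $V$ retained documents, so (A2) still holds. The order of $d$ is unchanged, so (A3) holds too. Discarding documents cannot decrease $r^*$, and the previous case applies.

*Part (c).* Fix $D>D_c$. Split every document into $j$ pieces by assigning its words uniformly at random, choosing $j\to\infty$ so that $\sqrt{\lambda/j}\,r\to D$. The pieces are $nj$ independent documents with mean length $\lambda/j$. The values of $h$, $r$ and $\Lambda$ and the order of $d$ are unchanged, so the assumptions hold for the pieces.

Every weighting of the documents is a weighting of the pieces. Part (a) therefore gives $r^*/r\ge\delta(D)/D-o_P(1)$. Minkowski's inequality in (1) gives $\delta(D)\ge D-D_c$, and we let $D\to\infty$. Proposition 1 supplies the matching upper bound. $\square$

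Part (c) shows that, in the online scenario with $\lambda r^2\to\infty$, the triangular kernel used by Zhao et al. (2009), with bandwidth (3), is asymptotically optimal among all non-negative weightings. The bound holds for each drift satisfying the assumptions, and not only in the worst case.

### 5.2 The Threshold and its Dependence on the Drift

By (3), $(\sqrt\lambda\,r/D_c)^q=n_c/n$, where

$$n_c=\frac{A_ps^q}{\mathbb EG_+^q}\cdot\frac{\gamma^{1/p}V\lambda^{1/(2p)}}{g}.$$

Substituting $\mathbb EG_+^3=\sqrt{2/\pi}$ and $\mathbb EG_+^{5/2}=2^{1/4}\Gamma(7/4)/\sqrt\pi$, we can restate Proposition 2 in terms of corpus size.

**Corollary 1.** *Assume (A1)–(A3). The threshold is*

$$n_c=\sqrt{2\pi/3}\;\frac{\gamma V\lambda^{1/2}}g\quad\text{(online)},\qquad n_c=0.813\ldots\;\frac{\gamma^{1/2}V\lambda^{1/4}}g\quad\text{(offline)}.$$

*If $n/n_c\to0$, then $r^*/r\to1$ in probability. If $n/n_c\to x\in(0,1)$, then $r^*/r\to\delta(D)/D\in(0,1)$ in probability, where $D=D_cx^{-1/q}$. If $\liminf n/n_c>1$, then $r^*=0$ w.h.p.*

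*Proof.* Only $\delta(D)<D$ remains to be checked, and it follows from Jensen's inequality in (1). $\square$

Longer documents raise the threshold. Their frequency vectors lie closer to the curve, which leaves less noise with which to cancel the bias. Offline, the bias that cannot be removed by a small tilt comes only from the bending of the curve in the simplex.

### 5.3 Weight Selection

The oracle can be imitated using only the data and the smoothness order $k$. Let $H=(V/(n\lambda))^{1/(2k+1)}$. Let $l_i$ be the signed weights that evaluate at $0$ the least squares polynomial of degree $k-1$ fitted on $\{i:|t_i|\le H\}$. Form the pilot estimate $\tilde\theta=\sum_il_ic_i/\sum_il_i|c_i|$, and set

$$\hat\theta^\dagger=\arg\min_{\vartheta\in\mathcal H}\|\vartheta-\tilde\theta\|_{\tilde\theta}.$$

If the pilot is not strictly positive, use uniform weights instead. The minimization is a convex quadratic program, and its solution has the form (2) with non-negative weights.

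**Proposition 3.** *Under (A1)–(A3),*

$$r^*\le\|\hat\theta^\dagger-\theta\|_\theta\le(1+o_P(1))\,r^*+O_P(H^k),\qquad\text{where } H^k=o(r).$$

*In particular, if $\liminf n/n_c>1$, then $\|\hat\theta^\dagger-\theta\|_\theta^2=O_P\big((V/(n\lambda))^{2k/(2k+1)}\big)$ in both scenarios.*

*Proof.* Since $k>p$, we have $H\to0$, $H/h\to\infty$ and $H^k=o(r)$. By (A2), the normalized Gram matrix of the polynomial fit has a positive definite limit. Hence $\max_i|l_i|=O(1/(nH))$ and $\sum_i|l_i|=O(1)$.

The weights reproduce polynomials of degree below $k$. Coordinate $w$ of $\theta'=\lambda^{-1}\sum_il_ic_i$ therefore has bias $O(H^k\theta_w)$ and variance $O(\theta_w/(n\lambda H))$. It follows that $\|\theta'-\theta\|_\theta=O_P(H^k)$. The ratio $\theta'_w/\theta_w$ has variance and Poisson coefficients $O(H^{2k}/(V\theta_w))=O(1/d)$. By (5), it tends to $1$ in probability, uniformly in $w$. Normalization multiplies $\theta'$ by $1+O_P(H^k)$, so both conclusions hold for $\tilde\theta$.

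Thus $\|\cdot\|_{\tilde\theta}$ and $\|\cdot\|_\theta$ agree up to a factor $1+o_P(1)$. Projection on a convex set is non-expansive, so

$$\|\hat\theta^\dagger-\theta\|_{\tilde\theta}\le\|\tilde\theta-\theta\|_{\tilde\theta}+\min_{\vartheta\in\mathcal H}\|\vartheta-\theta\|_{\tilde\theta}.$$

This proves the upper bound. The lower bound is Definition 1, and the last statement follows from Corollary 1. $\square$

Above the threshold, then, non-negative weights attain the rate of a higher-order smoother even online. Below it, the kernel exponents $2/3$ and $4/5$ cannot be improved by weighting.

## 6 Related Work

Local likelihood is due to Tibshirani and Hastie (1987). The drift model, the kernel version of (2) and its bias and variance are from Zhao et al. (2009). Proposition 1 adapts that calculation to a growing vocabulary, using the optimal kernel of Epanechnikov (1969) and a tilt in the spirit of Hall and Presnell (1999).

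Optimal weights have been derived for nearest neighbor rules by Samworth (2012), and for drifting data by Keehan et al. (2025) and Jeong et al. (2025). Those weights optimize an expected risk or a risk bound. Brock and Nagler (2026) give upper bounds that hold uniformly over a class of weights, and Mazzetto and Upfal (2023) give minimax rates for drifting discrete distributions. Proposition 2 instead determines the minimum realized error over all non-negative weights. Chen and Feng (2026) prove a lower bound for data-dependent non-negative weights in transfer classification, where the obstruction is reversed source labels. The idea behind Proposition 3, choosing weights so as to approach a higher-order estimator, appears for density estimation in Doosti and Hall (2016). We know of no earlier result identifying when this is possible under high-dimensional drift.

The distance from a point to a random convex hull is a maximum margin. Equation (1) is accordingly a relative of Wendel's (1962) theorem and of Gardner's (1988) capacity formula, which was proved by Shcherbina and Tirozzi (2003) and, through Gaussian comparison, by Stojnic (2013). Here the points lie along a curve, $n/V$ diverges at the threshold, and the standardized counts may have diverging third moments.

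Lemma 2 follows the strategy of Han and Shen (2023), who combine leave-one-out bounds with Lindeberg replacement. Montanari et al. (2023) prove universality of the maximum margin by first showing that the dual weights are spread out, which is the role of Lemma 1. For signed vectors and sparse matrices such spreading can fail (Guruswami et al., 2022), and this motivates our one-sided martingale argument. The rounding step is Maurey's empirical method, used in a similar way by Oliveira (2016). Lemma 3 is a Poisson analogue of Kashin representations (Lyubarskii and Vershynin, 2010).

## 7 Discussion

Under (A1)–(A3), equation (1) describes exactly how far document weighting can improve local likelihood. Far below $n_c$ documents, no bandwidth selector, document filter or learned weighting can outperform the kernel of Proposition 1 to first order. Above $n_c$, the restriction to non-negative weights costs nothing in rate relative to the local polynomial pilot.

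The lower bound concerns estimators of the form (2). It does not cover signed weights, word-specific bandwidths, or the penalized estimator of Zhao et al. (2009). Indeed, the signed pilot of Section 5.3 has error $o_P(r)$ in every regime, so below the threshold a better rate requires leaving the convex hull of the documents. Our results are also limited to chi-square error at one time point, for unigram models with growing document length. Very short documents such as search queries, recurring drifts, and local logistic regression remain open.
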